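# Prescribing the effect of transmission statistics on a multi-input stochastic network control system

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Network Control System (NCS), the input of a plant is refreshed at random times and held in between. One expects faster or more regular transmissions to lower the variance, at least when the controller is designed for the timing. We show that no such rule holds for linear plants with unrestricted order and number of inputs, under the following assumptions. Let $J(F)$ be the least steady-state variance achievable when the transmission intervals are independent with law $F$. Consider a family of laws that is compact in the Wasserstein distance, and suppose that the channel is noisy or that the laws have a common mean. Then every continuous function on the family is, up to an additive constant and an arbitrarily small uniform error, the function $J$ of a stable linear plant. More is true if the laws have a common mean and uniformly bounded mean residual life, and the disturbance may depend on the state. Every positive continuous function is then obtained without the additive constant, and any two disjoint closed sets of laws can be separated by the mean-square stabilizability of one plant. The proofs give no bound on the size of the plants.

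## I. INTRODUCTION

When a feedback loop is closed over a shared network, the instants at which the plant receives a new input are random. A network designer can influence the distribution of these instants, and would like to know which of its features matter for control. Soltani and Singh [1] studied this question for a linear plant with renewal transmission times, a zero-order hold, disturbances and channel noise. In a scalar example with a fixed gain, they found that longer or more random intervals can lower the variance caused by the disturbance. They described this as a feature of special parameter regimes.

For a given plant and a given timing law, the theory is well developed. There are exact stability tests [2], a Riccati equation for the optimal controller [3], and exact convex conditions for stabilizability [4], [5]. Results that compare timings mostly favor regularity. At a given average rate, uniform sampling is optimal when the sampler and hold can be designed freely [6], and in discrete-time $h_2$ and $h_\infty$ state feedback with intermittent measurements [7]. For scalar plants with independent disturbances, the cost depends on more than the mean age of information, but the best schedule is as periodic as possible [8]. In [6]–[8] the input may vary between samples. With a zero-order hold there is a classical exception, the loss of controllability at resonant periods [9]. To our knowledge, the possible ways in which optimal performance can depend on the timing law have not been determined.

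Here we determine them, up to uniform approximation, on compact families of laws. The plant may have any order and any number of inputs, and the controller is optimized separately for each law. If the channel is noisy or the laws have a common mean, the optimal variance can be any continuous function of the law, up to an additive constant. If the laws have a common mean and uniformly bounded mean residual life, a state-dependent disturbance lets us prescribe the variance itself, and also the laws under which the plant is stabilizable. The effect seen in [1] therefore survives optimal design and can take any shape. For example, some plant is stabilizable under Poisson transmissions, but not under gamma-distributed intervals of the same mean whose variance is smaller by one percent or more. The results resemble in spirit the Sonnenschein–Mantel–Debreu theorem on excess demand functions [10].

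Section II defines the model, Section III states the results, and Section IV applies them to specific families of laws. Section V concludes. The proofs are in the Appendix.

## II. STOCHASTIC CONTROL OVER A NETWORK

The state $x\in\mathbb R^n$ of the plant obeys

$$dx=(Ax+Bu)\,dt+C\,dw+Dx\,dv, \tag{1}$$

where $u\in\mathbb R^m$, $C\in\mathbb R^n$, $D\in\mathbb R^{n\times n}$, and $w,v$ are scalar Wiener processes. The initial state is deterministic. Transmissions occur at $0=t_0<t_1<\cdots$. The intervals $T_k=t_k-t_{k-1}$ are independent copies of a variable $T$ with law $F$ on $(0,\infty)$. We write $\mu=\mathbb ET<\infty$ and $\lambda=1/\mu$. The input is

$$u(t)=u_k+\eta_k,\qquad t_k\le t<t_{k+1}, \tag{2}$$

where the channel noises $\eta_k$ are iid with mean zero and covariance $\sigma^2I$. The sources $w$, $v$, $(T_k)$ and $(\eta_k)$ are mutually independent. This is the model of [1] with no constant drift and a particular choice of noise matrices, except that $F$ need not have a density.

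A *controller* chooses $u_k$ as any square-integrable function of the history up to $t_k$. It knows $F$ but not the future intervals. It is *stabilizing* if $\sup_k\mathbb E|x(t_k)|^2<\infty$. The *optimal variance* is

$$J(F)=\inf\ \limsup_{N\to\infty}\frac1{N\mu}\,\mathbb E\int_0^{t_N}|x(t)|^2dt, \tag{3}$$

where the infimum is over stabilizing controllers. The static gains $u_k=Kx(t_k)$ used below have zero steady-state mean. For them, the cost in (3) is the time-averaged variance summed over the states.

We compare laws by the Wasserstein distance $\operatorname{dist}(F,G)=\int_0^\infty|F(t)-G(t)|\,dt$. Convergence in this distance is weak convergence together with convergence of the means. Throughout, $\mathcal F$ is a compact set of laws on $(0,\infty)$ with finite means. Any finite set of such laws qualifies, as does the set of all laws on an interval $[T_{\min},T_{\max}]\subset(0,\infty)$.

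## III. OPTIMAL VARIANCE OF NCS

### A. Variance for a given timing law

Let $A$ be Hurwitz, $B$ injective and $D=0$. For a fixed pair $(x,u)$ put $x(t)=e^{At}x+\int_0^te^{Ar}Bu\,dr$. There are matrices $P\succ0$, $\Theta\succ0$ and $K$, depending on $F$, such that

$$\mathbb E\Big[\int_0^T|x(t)|^2dt+x(T)^\top Px(T)\Big]=x^\top Px+(u-Kx)^\top\Theta(u-Kx). \tag{4}$$

The gain $K$ is optimal, and

$$J(F)=\lambda\Big(\mathbb E\int_0^T\psi(r)\,dr+\sigma^2\operatorname{tr}\Theta\Big),\qquad \psi(r)=\int_0^r|e^{At}C|^2dt+(e^{Ar}C)^\top Pe^{Ar}C. \tag{5}$$

This is standard linear-quadratic theory with random parameters [3]. Appendix A gives the short derivation.

### B. State-independent disturbance

**Theorem 1.** *Let $\mathcal F$ be compact and fix $\sigma\ge0$. Assume that $\sigma>0$ or that all laws in $\mathcal F$ have the same mean. For every continuous $V:\mathcal F\to\mathbb R$ and every $\varepsilon>0$, there are a constant $V_0$ and a plant (1) of some dimensions $n,m$, with $A$ Hurwitz, $B$ injective and $D=0$, such that*

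$$|J(F)-V_0-V(F)|<\varepsilon\qquad\text{for all }F\in\mathcal F.$$

The proof is in Appendices B and C. It uses the functions

$$\widehat F(p)=\mathbb Ee^{-pT},\qquad L_p(F)=\frac1{1-\widehat F(p)}=\mathbb E\sum_{k\ge0}e^{-pt_k}, \tag{6}$$

which measure how strongly transmissions cluster.

Clustering has two opposite effects. Responses to nearby jumps of the input add up, which raises the cost. On the other hand, a jump leaves a decaying response that later transmissions can partly cancel, which lowers the cost. Spreading the response over many frequencies removes the first effect and keeps the second. Both signs of $L_p$ are thus available, and nesting the construction yields products of the $L_p$.

### C. State-dependent disturbance

The constant $V_0$ may be much larger than $V$. A state-dependent disturbance removes this limitation. We say that $\mathcal F$ has *uniformly bounded mean residual life* if, for some $\bar T<\infty$,

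$$\mathbb E(T-r)_+\le\bar T\,\mathbb P(T>r)\qquad\text{for all }r\ge0,\ F\in\mathcal F. \tag{7}$$

**Theorem 2.** *Let $\mathcal F$ be compact and fix $\sigma\ge0$. Assume that the laws in $\mathcal F$ have the same mean and satisfy (7). For every continuous $\Phi:\mathcal F\to\mathbb R$ and every $\varepsilon>0$, there is a plant (1) of some dimensions $n,m$, with $A$ Hurwitz, such that for every $F\in\mathcal F$:*

1. *if $\Phi(F)\le-\varepsilon$, no controller is stabilizing;*
2. *if $\Phi(F)>\varepsilon$, some static gain is stabilizing, and $|1/J(F)-\Phi(F)|\le\varepsilon$.*

The proof is in Appendix D. It feeds the variance of a plant from Theorem 1 back, through a slow filter, into the intensity of its own disturbance.

**Corollary 3.** *Under the assumptions of Theorem 2:*

1. *every continuous $V:\mathcal F\to(0,\infty)$ is a uniform limit of optimal variances of plants (1);*
2. *for any disjoint closed sets $\mathcal F_1,\mathcal F_2\subset\mathcal F$, some plant (1) is stabilizable under every law in $\mathcal F_1$ and under no law in $\mathcal F_2$.*

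For the first claim, take $\Phi=1/V$ and let $\varepsilon\to0$. For the second, take $\varepsilon=1/2$ and a continuous $\Phi$ equal to $1$ on $\mathcal F_1$ and $-1$ on $\mathcal F_2$.

### D. The role of the mean

When $\sigma=0$, neither theorem holds without an assumption on the means. A controller with period $1$ can imitate a gain used with period $2$, by repeating its input at every second transmission. Period $1$ is then never worse than period $2$. Theorem 1 shows that any amount of channel noise destroys all orderings of this kind.

## IV. EXAMPLES

### A. Gamma-distributed intervals

Fig. 2 of [1] plots the variance against the mean and against the squared coefficient of variation $CV_T^2$ of gamma-distributed intervals. Let $(\mu,CV_T^2)$ range over a compact rectangle in $(0,\infty)\times[0,\infty)$, where $CV_T^2=0$ means periodic transmission. These laws form a compact family. If $\sigma>0$, Theorem 1 shows that the optimal variance can approximate any continuous surface over the rectangle, up to a vertical shift.

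Now fix $\mu=1$ and let $CV_T^2\in[0,10]$. The mean residual life of a gamma law is at most $\mu\max(1,CV_T^2)$, so (7) holds. Corollary 3 gives a plant with state-dependent disturbance that is stabilizable for $CV_T^2=1$ and for no $CV_T^2\in[0,0.99]\cup[1.01,10]$.

### B. Rankings and optimal laws

Take finitely many distinct laws, and assume that $\sigma>0$ or that their means agree. By Theorem 1, every strict ranking of these laws is the ranking by optimal variance for some stable plant. In particular, no comparison by moments, by age of information or by a stochastic order is valid for all plants.

Next let $\mathcal F$ consist of all laws on $[T_{\min},T_{\max}]$, and fix $F_0\in\mathcal F$ and $r>0$. If $\sigma>0$, the choice $V=\operatorname{dist}(\cdot,F_0)$ gives a stable plant for which $F_0$ is strictly better than every law in $\mathcal F$ at distance at least $r$. This includes the faster laws.

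For any $\sigma$, Corollary 3 applies to the laws in $\mathcal F$ with the same mean as $F_0$. It gives a plant with state-dependent disturbance that is stabilizable under $F_0$ and under none of those laws at distance at least $r$.

## V. CONCLUSION

Under the assumptions of Theorem 1, the optimal variance of a linear NCS with a zero-order hold can depend on the transmission statistics in any continuous way, up to a constant and a small error. Under those of Theorem 2, stabilizability can be prescribed as well. In these settings, a guideline for choosing among renewal timing laws must use information about the plant.

Our argument does not bound the order or the number of inputs. It remains open how large a plant must be to produce a given dependence, and whether a single input suffices.

## APPENDIX

### A. Proof of equations (4) and (5)

The stage cost $\mathbb E\int_0^T|x(t)|^2dt$ is a finite quadratic form in $(x,u)$. It is positive definite, since $x(t)\equiv0$ on an interval forces $x=0$ and $Bu=0$. Value iteration from zero gives increasing matrices, bounded by the open-loop cost $P_o=\int_0^\infty e^{A^\top t}e^{At}dt$. Their limit $P$ solves the Bellman equation, and completing the square gives (4).

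Taking $u=Kx$ in (4) shows that $\mathbb E\,x^\top Px$ contracts by a fixed factor at each transmission. So $K$ makes the noise-free loop exponentially mean-square stable, with total cost $x^\top Px$. No causal input does better, since every iterate is a lower bound. Because $P\preceq P_o$, both $\psi$ and $\Theta$ are bounded uniformly on $\mathcal F$.

Now let the disturbance be $Cy(t)\,dw$, with $y$ an adapted square-integrable scalar process. Condition on the history at $t_k$, on $\eta_k$ and on $T_{k+1}$. The state is then its noise-free part plus a stochastic integral of mean zero. Applying the Itô isometry and (4), and summing over $k<N$, gives

$$\begin{aligned}&\mathbb E\int_0^{t_N}|x|^2dt+\mathbb E\,x(t_N)^\top Px(t_N)-x(0)^\top Px(0)\\&\qquad=\Delta_N+N\sigma^2\operatorname{tr}\Theta+\sum_{k<N}\mathbb E\int_{t_k}^{t_{k+1}}y(t)^2\,\psi(t_{k+1}-t)\,dt,\end{aligned} \tag{8}$$

where $\Delta_N=\sum_{k<N}\mathbb E\,(u_k-Kx(t_k))^\top\Theta(u_k-Kx(t_k))\ge0$. The case $y=1$ proves (5).

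The two terms of (5) have a useful interpretation. Let $\tau_1$ have density $\lambda\,\mathbb P(T>r)$, independently of $(T_k)$, and put $\tau_{k+1}=\tau_k+T_k$. Consider the noise-free plant with input zero before $\tau_1$ and updated causally at the times $\tau_k$. Then:

- $\lambda\mathbb E\int_0^T\psi=\mathbb E\psi(\tau_1)$ is the least value of $\mathbb E\int_0^\infty|x|^2dt$ when $x(0)=C$;
- $\Theta_{jj}$ is the least value when $x(0)=0$ and the input at $\tau_1$ is the unit vector $e_j$.

### B. Quadratic forms in the jumps of the input

**Operators.** Let $\mathcal H_F$ be the Hilbert space of complex sequences $\xi=(\xi_k)_{k\ge1}$ such that $\xi_k$ is a function of $\tau_1,\dots,\tau_k$ and $\|\xi\|^2=\mathbb E\sum_k|\xi_k|^2<\infty$. From now on an *operator* is a family indexed by $F\in\mathcal F$, and its norm is the supremum over $F$. All norm limits are therefore uniform in $F$.

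For $\operatorname{Re}b\ge0$ define

$$(W_b\xi)_1=0,\qquad(W_b\xi)_{k+1}=e^{-bT_k}\xi_k.$$

Since $T_k$ is independent of $\tau_1,\dots,\tau_k$,

$$W_b^*W_a=\widehat F(a+\bar b)\,I. \tag{9}$$

By compactness, $\|W_b\|<1$ when $\operatorname{Re}b>0$. By Dini's theorem, $\|W_\alpha\|\to0$ as $\alpha\to+\infty$. For $\operatorname{Re}b>0$ put

$$S_b=(I-W_b)^{-1},\qquad G_b=S_b+S_b^*-I,\qquad (Y_b\xi)(t)=\sum_{\tau_k\le t}e^{-b(t-\tau_k)}\xi_k.$$

Thus $(S_b\xi)_k=\sum_{l\le k}e^{-b(\tau_k-\tau_l)}\xi_l$. Signals such as $Y_b\xi$ have the norm $\|z\|^2=\mathbb E\int_0^\infty|z(t)|^2dt$. We have

$$Y_b^*Y_a=\frac{S_a+S_b^*-I}{a+\bar b},\qquad S_b^*S_a=L_{a+\bar b}\,(S_a+S_b^*-I). \tag{10}$$

The first identity follows by integrating products of exponentials for finitely supported sequences, which also shows that $Y_b$ is bounded. The second follows from (9) and

$$(I-W_b^*)(S_a+S_b^*-I)(I-W_a)=I-W_b^*W_a.$$

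For real $a,b>0$ put $R_{ab}=(S_a-I)S_b$. Then (10) gives $S_b^*S_aS_b=L_{a+b}(S_b^*S_b+R_{ab})$, and hence

$$S_b^*S_b=L_{2b}G_b,\qquad S_b^*G_aS_b=(2L_{a+b}-1)\,S_b^*S_b+L_{a+b}(R_{ab}+R_{ab}^*). \tag{11}$$

Since $\|S_b^{-1}\|\le2$, the operator $G_b=2bY_b^*Y_b$ is bounded below uniformly in $F$. As $\alpha\to\infty$, we have $S_\alpha\to I$, $G_\alpha\to I$ and $Y_\alpha\to0$.

**Frequency averaging.** Let $(U_\omega\xi)_k=e^{i\omega\tau_k}\xi_k$ and $X^\omega=U_\omega^*XU_\omega$. Then $W_b^\omega=W_{b+i\omega}$. For $\operatorname{Re}b>0$ this is norm-continuous in $\omega$, because $te^{-t\operatorname{Re}b}$ is bounded.

Let $\mathfrak X$ be the real Banach space of bounded self-adjoint operators $X$ for which $\omega\mapsto X^\omega$ is norm-continuous. This continuity is preserved by sums, products, adjoints and bounded inverses. The space $\mathfrak X$ contains $\Phi I$ for every continuous $\Phi:\mathcal F\to\mathbb R$. Define the contraction

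$$\mathcal A_\alpha(X)=\int_{\mathbb R}X^\omega\,\frac{\alpha\,d\omega}{\pi(\alpha^2+\omega^2)}.$$

The Cauchy average of $e^{-i\omega t}$ is $e^{-\alpha t}$ for $t\ge0$. So this average sends $W_{b_1}\cdots W_{b_j}$ to $W_{b_1+\alpha}\cdots W_{b_j+\alpha}$. Expanding $S_a$ and $S_b$ in Neumann series, we find that as $\alpha\to\infty$,

$$\mathcal A_\alpha(\Phi G_b)=\Phi G_{b+\alpha}\to\Phi I,\qquad\mathcal A_\alpha\big(\Phi(R_{ab}+R_{ab}^*)\big)\to0. \tag{12}$$

**Filters.** A *filter* is a finite sum $g(t)=\sum_jg_je^{-b_jt}$, where $\operatorname{Re}b_j>0$ and the $g_j$ are complex matrices with $m$ columns. It does not depend on $F$. It acts on $\xi\in\mathcal H_F^m$ by

$$(\mathcal T_g\xi)(t)=\sum_{\tau_k\le t}g(t-\tau_k)\xi_k.$$

It is *coercive* if $\mathcal T_g$ is bounded below uniformly in $F$. The *reduced form* of a coercive filter with one distinguished input is the operator $q$ given by

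$$\langle q\theta,\theta\rangle=\min_{\xi'\in\mathcal H_F^{m-1}}\|\mathcal T_g(\theta,\xi')\|^2.$$

It is a Schur complement of $\mathcal T_g^*\mathcal T_g$, so $q\in\mathfrak X$ by (10). Let $\mathcal Q$ be the closure in $\mathfrak X$ of the set of reduced forms. It has the following properties.

- $\mathcal Q$ is a convex cone of nonnegative operators. To add two reduced forms, stack the outputs of their filters, identify the distinguished inputs and keep the other inputs separate.
- $\mathcal Q$ contains $G_b$, from the filter $\sqrt{2b}\,e^{-bt}$. Hence it contains $I$.
- $\mathcal A_\alpha(\mathcal Q)\subset\mathcal Q$. Indeed, the filter $g(t)e^{-i\omega t}$ has reduced form $q^\omega$, and $\mathcal Q$ is closed and convex.

**Lemma 4.** *Let $q\in\mathcal Q$, $b>0$ and $\delta>0$. For some $M>0$, the operator $MG_b-S_b^*(I+q)^{-1}S_b$ lies within $\delta$ of $\mathcal Q$.*

*Proof.* Take a coercive filter, with distinguished input $\xi$, whose reduced form $r$ is close to $I+q$. Add a new input $\theta$ and a new output

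$$z=\sqrt{2bM}\;Y_b\theta-\frac{b+\alpha}{\sqrt{2bM}}\;Y_\alpha\xi.$$

The enlarged filter is coercive: the old outputs bound the old inputs, and $z$ then bounds $\theta$. With $E=S_b+S_\alpha^*-I$, identity (10) gives

$$\|z\|^2=M\langle G_b\theta,\theta\rangle-2\operatorname{Re}\langle E\theta,\xi\rangle+\frac{(b+\alpha)^2}{4b\alpha M}\langle G_\alpha\xi,\xi\rangle.$$

With $\theta$ as the distinguished input, the reduced form is therefore

$$MG_b-E^*\Big(r+\frac{(b+\alpha)^2}{4b\alpha M}G_\alpha\Big)^{-1}E.$$

Choose $r$ close enough to $I+q$, then $\alpha$ so large that $E$ is close to $S_b$, and then $M$ large. ∎

Call a bounded linear functional $\Lambda$ on $\mathfrak X$ *balanced* if

$$\Lambda\ge0\text{ on }\mathcal Q,\qquad\Lambda(I)=0,\qquad\Lambda(L_pI)\ge0\text{ for all }p\in(1,2).$$

**Lemma 5.** *If $\Lambda$ is balanced, then $\Lambda(\Phi I)=0$ for every continuous $\Phi:\mathcal F\to\mathbb R$.*

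*Proof.* Fix $p\in(1,2)$ and put $b=p/2<1$. We construct a balanced $\Lambda'$ such that $\Lambda'(\Phi I)=\Lambda(L_p\Phi I)$ for all continuous $\Phi$.

By the Banach–Alaoglu theorem, $\Lambda\circ\mathcal A_\alpha$ has a weak* cluster point $\Lambda_\infty$ as $\alpha\to\infty$. It is nonnegative on $\mathcal Q$. By (12),

$$\Lambda_\infty(\Phi G_b)=\Lambda(\Phi I),\qquad\Lambda_\infty\big(\Phi(R_{ab}+R_{ab}^*)\big)=0.$$

Define $\Lambda'(X)=\Lambda_\infty(S_b^*XS_b)$. By (11),

$$\Lambda'(\Phi I)=\Lambda(L_p\Phi I),\qquad\Lambda'(G_a)=\Lambda'\big((2L_{a+b}-1)I\big). \tag{13}$$

Apply $\Lambda_\infty$ to the operator in Lemma 4. The term $MG_b$ contributes $M\Lambda(I)=0$, whatever $M$ is. Letting $\delta\to0$ gives

$$\Lambda'\big((I+q)^{-1}\big)\le0\qquad\text{for all }q\in\mathcal Q. \tag{14}$$

We now check the three conditions for $\Lambda'$.

- Taking $q=0$ in (14) gives $\Lambda'(I)\le0$. Also $\Lambda'(I)=\Lambda(L_pI)\ge0$. Hence $\Lambda'(I)=0$.
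- Replace $q$ by $tq$ in (14), and use $(I+tq)^{-1}=I-tq+O(t^2)$ as $t\downarrow0$. This gives $\Lambda'(q)\ge0$.
- For $p'\in(1,2)$, the operator $G_{p'-b}$ is in $\mathcal Q$. By (13), $2\Lambda'(L_{p'}I)=\Lambda'(G_{p'-b})\ge0$.

So $\Lambda'$ is balanced. Iterating the construction shows that $\Lambda(L_{p_1}\cdots L_{p_j}I)=0$ for all $j\ge0$ and all $p_1,\dots,p_j\in(1,2)$.

The functions $L_p$ are continuous on $\mathcal F$. They separate laws, since a Laplace transform is determined by its values on an interval. The Stone–Weierstrass theorem completes the proof. ∎

### C. Proof of Theorem 1

Let $g$ be a coercive filter with $m$ inputs. Let $f$ be a finite sum of decaying exponentials with values in the output space of $g$. Define the *ideal cost*

$$\mathcal I(F)=\inf_\xi\|f+\mathcal T_g\xi\|^2+2\sigma^2\lambda\sum_{j=1}^m\inf\big\{\|\mathcal T_g\xi\|^2:\xi_1=e_j\big\}. \tag{15}$$

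Here $\xi_1\in\mathbb C^m$ is the jump at $\tau_1$. Ideal costs are closed under addition, by taking direct sums, and under positive scaling. Let $\mathcal J$ be the uniform closure of the functions $\mathcal I+\text{constant}$. It is a closed convex cone in the space of bounded real functions on $\mathcal F$.

**Step 1: some members of $\mathcal J$.** Let $\rho=(e^{-\tau_k})_{k\ge1}$. Since $\mathbb Ee^{-2\tau_1}=\lambda(1-\widehat F(2))/2$, we have $\|\rho\|^2=\lambda/2$. Moreover, $\rho=S_1\rho_0$ with $\rho_0=(e^{-\tau_1},0,0,\dots)$, and $\langle R_{a1}\rho_0,\rho_0\rangle=0$. So (11) gives

$$\langle G_a\rho,\rho\rangle=(2L_{a+1}-1)\|\rho\|^2. \tag{16}$$

We claim that

$$-\langle(I+q)^{-1}\rho,\rho\rangle\in\mathcal J\qquad\text{for all }q\in\mathcal Q. \tag{17}$$

Take a coercive filter with distinguished input $\xi$ and reduced form $r$ close to $I+q$. Add the output $z=Me^{-t}-(2/M)Y_1\xi$, and let $f$ vanish in the other outputs. Then

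$$\|z\|^2=M^2/2-2\operatorname{Re}\langle\rho,\xi\rangle+2M^{-2}\langle G_1\xi,\xi\rangle.$$

The first term of (15) thus equals $M^2/2-\langle(r+2M^{-2}G_1)^{-1}\rho,\rho\rangle$. Multiplying the whole filter by a small number leaves this term unchanged and makes the second term uniformly small. Letting $r\to I+q$ and $M\to\infty$ proves (17).

The case $q=0$ gives $-\lambda\in\mathcal J$. We also have $\lambda\in\mathcal J$. This is immediate if the mean is constant on $\mathcal F$. If $\sigma>0$, take $f=0$ and $g=\sqrt{2\alpha}\,e^{-\alpha t}$. Since $G_\alpha\to I$, the cost (15) tends uniformly to $2\sigma^2\lambda$.

**Step 2: $\mathcal J$ contains every continuous function.** We use a separation argument, as in proofs of universal approximation [11]. Suppose that a continuous $V$ is not in $\mathcal J$. By the Hahn–Banach theorem, some bounded linear functional $\nu$ is nonnegative on $\mathcal J$ and has $\nu(V)<0$. Define

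$$\Lambda(X)=\nu\big(F\mapsto\langle X_F\rho,\rho\rangle\big),\qquad X\in\mathfrak X.$$

Since $\pm\lambda\in\mathcal J$, we have $\Lambda(I)=\nu(\lambda)/2=0$. By (17), $\Lambda((I+tq)^{-1})\le0$ for $t>0$ and $q\in\mathcal Q$. Letting $t\downarrow0$ gives $\Lambda\ge0$ on $\mathcal Q$. By (16), $2\Lambda(L_pI)=\Lambda(G_{p-1})\ge0$ for $p\in(1,2)$.

So $\Lambda$ is balanced. Lemma 5 with $\Phi=2V/\lambda$ gives $\nu(V)=0$, a contradiction. Hence there are an ideal cost $\mathcal I$ and a constant $V_0$ with

$$\sup_{\mathcal F}|\mathcal I-V_0-V|<\varepsilon. \tag{18}$$

**Step 3: realization by a plant.** Replace $g$ by $g-g(0)e^{-\alpha t}$. This changes $\mathcal T_g$ by $g(0)Y_\alpha$, which tends to zero in norm. Coercivity keeps the minimizers in (15) uniformly bounded. For large $\alpha$, the new filter is therefore coercive and (18) still holds. So we may assume that $g(0)=0$.

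Choose complex matrices $A,B,C,H$, with $A$ diagonal and Hurwitz, such that $g'(t)=He^{At}B$ and $f(t)=He^{At}C$. Coercivity forces $B$ to be injective. If $\dot x=Ax+Bu$, $x(0)=C$, and the held input starts at zero and jumps by $\xi_k$ at $\tau_k$, then

$$Hx=f+\mathcal T_g\xi.$$

Separating real and imaginary parts gives a real plant with $2m$ inputs. For $\delta>0$, choose state coordinates in which the squared Euclidean norm is $|Hx|^2+\delta|x|^2$. Let $J_\delta$ be the optimal variance of this plant.

By the end of Appendix A, $J_\delta$ is given by (15) with two changes. The term $\delta\|x\|^2$ is added inside each infimum, and the jumps are restricted to $\xi=(I-W_0)u$ with $u\in\mathcal H_F^m$. The optimal inputs have this form because the optimal gain is exponentially stabilizing. The factor $2$ in (15) counts the real inputs $e_j$ and $ie_j$, which have the same cost.

For such $\xi$ we have $\|x\|<\infty$, since $A$ is Hurwitz and $\mathbb E\int|u(t)|^2dt=\mu\|u\|^2$. These $\xi$ are dense in $\mathcal H_F^m$. Indeed, $W_0$ is an isometry, so $\ker(I-W_0^*)=\ker(I-W_0)=\{0\}$. The same argument on the invariant subspace $\{\xi_1=0\}$ shows that those with $\xi_1=e_j$ are dense in $\{\xi_1=e_j\}$. It follows that

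$$J_\delta(F)\downarrow\mathcal I(F)\quad\text{as }\delta\downarrow0,\qquad\text{for each }F.$$

Each $J_\delta$ is upper semicontinuous. To see this, fix the gain that is optimal at one law. The coefficients of its second-moment recursion, and of its cost per interval, are expectations of continuous functions of $T$ with at most linear growth. They are therefore continuous in $F$. So this gain remains stabilizing at nearby laws, and its cost is a continuous upper bound for $J_\delta$.

The sets $\{F:J_\delta<V_0+V+\varepsilon\}$ are thus open. They increase as $\delta\downarrow0$ and cover $\mathcal F$ by (18). By compactness, one of them equals $\mathcal F$. For that $\delta$ we also have $J_\delta\ge\mathcal I>V_0+V-\varepsilon$. ∎

### D. Proof of Theorem 2

The construction uses the classical link between variance gain and mean-square stability under multiplicative noise [12]. The additional work is to make the noise intensity nearly independent of the transmission times.

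**The plant.** Fix a small $\delta>0$, depending only on $\varepsilon$ and $\max|\Phi|$. Apply Theorem 1 with $\sigma=0$ and $V=-\Phi$. This gives a plant $(A_0,B_0,C_0)$, with optimal variance $J_0$, and a constant $a$ such that

$$|a-J_0-\Phi|<\varepsilon/2\quad\text{on }\mathcal F. \tag{19}$$

Appending an uncontrolled stable state driven by the disturbance adds any desired positive constant to both $J_0$ and $a$. So we may assume that $a\ge1$ and that $\gamma=(1+J_0)/(1+a)$ satisfies $|\gamma-1|\le\delta$. Let $n_0$ be the order of this plant, and let $P,K,\Theta,\psi,P_o$ refer to it.

Put $\kappa^2=1/(a(1+a))$. For $0<\beta\le1$, consider the state $x=(z,s)\in\mathbb R^{n_0}\times\mathbb C^{n_0}$ with

$$\begin{aligned}dz&=(A_0z+\beta^{1/4}B_0u)\,dt+C_0\,y\,dv,\qquad y=\sqrt2\,\operatorname{Re}\sum_js_j,\\ds_j&=(-\beta+ij\sqrt\beta)\,s_j\,dt+\sqrt{2\beta/a}\;z_j\,dv+\sqrt{2\beta}\,\kappa\,\mathbf 1_{\{j=1\}}\,dw.\end{aligned}$$

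In real coordinates this has the form (1), with $A$ Hurwitz. Below, $c$ denotes constants independent of $\beta$, $F$, $N$ and the controller. The symbol $O(1)$ denotes terms bounded in $N$.

We first check integrability. While the input is held, the drift of $h=z^\top P_oz+a|s|^2/(4\beta)$ is at most $c(1+|u|^2)+c\beta h$. So second moments grow at exponential rate at most $c\beta$. Condition (7) gives $\mathbb E(T-r)_+\le\mu e^{-r/\bar T}$. For small $\beta$, all the expectations below are therefore finite, and Itô's formula applies interval by interval.

For any controller, write

$$\mathsf Z_N=\mathbb E\int_0^{t_N}|z|^2dt,\qquad\mathsf S_N=\mathbb E\int_0^{t_N}|s|^2dt,\qquad\mathsf X_N=\mathsf Z_N+\mathsf S_N.$$

Put also $\zeta_N=\mathbb E\,z(t_N)^\top Pz(t_N)$ and $\chi_N=\mathbb E|s(t_N)|^2$.

**Three estimates.** First, Itô's formula for $|s|^2$ gives

$$a\mathsf S_N+\frac{a\chi_N}{2\beta}=\mathsf Z_N+a\kappa^2N\mu+O(1). \tag{20}$$

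Second, $y^2-|s|^2$ is the sum of the real parts of the products $s_j\bar s_l$ with $j\ne l$ and of all the products $s_js_l$. Each such product $\phi$ has drift $(-2\beta+i\ell\sqrt\beta)\phi$, for a nonzero integer $\ell$, plus a term of modulus at most $c\beta(\kappa^2+|z|^2)$. Integrate, and divide by $-2\beta+i\ell\sqrt\beta$, whose modulus is at least $\sqrt\beta$. This gives

$$\Big|\mathbb E\int_0^{t_N}y^2dt-\mathsf S_N\Big|\le c\sqrt\beta\,(\kappa^2N\mu+\mathsf Z_N)+\frac{c\chi_N}{\sqrt\beta}+O(1). \tag{21}$$

Third, we replace $\psi$ in (8) by its average $J_0$. Condition on the history at $t_k$ and on $\eta_k$. Let $m_y(r)$ and $m_x(r)$ be the conditional means of $y^2$ and $|x|^2$ at time $t_k+r$, with the input held indefinitely. These functions do not depend on $T=T_{k+1}$, and $|m_y'|\le c\sqrt\beta\,(\kappa^2+m_x)$. By (5), $\mathbb E\int_0^T(\psi(T-r)-J_0)\,dr=0$. Therefore

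$$\begin{aligned}\Big|\mathbb E\int_0^Tm_y(r)\big(\psi(T-r)-J_0\big)dr\Big|&\le c\,\mathbb E\int_0^T|m_y(r)-m_y(0)|\,dr\\&\le c\sqrt\beta\int_0^\infty\mathbb E(T-r)_+\,\big(\kappa^2+m_x(r)\big)\,dr\\&\le c\sqrt\beta\,\bar T\;\mathbb E\int_0^T\big(\kappa^2+m_x(r)\big)\,dr.\end{aligned} \tag{22}$$

The last step uses (7).

**The balance equation.** Apply (8) to $z$, with input $\beta^{1/4}u$ and Wiener process $v$. The channel noise contributes $N\sqrt\beta\,\sigma^2\operatorname{tr}\Theta$. By (21) and (22),

$$\mathsf Z_N+\zeta_N=\Delta_N+J_0\mathsf S_N+\mathcal E_N,\qquad|\mathcal E_N|\le c\sqrt\beta\,(N\mu+\mathsf X_N)+\frac{c\chi_N}{\sqrt\beta}+O(1).$$

Here $\Delta_N\ge0$, with equality for the gain $u_k=\beta^{-1/4}Kz(t_k)$. Multiply this identity by $1+a$ and add $1+J_0$ times (20). The result is

$$(a-J_0)\mathsf X_N+(1+a)\zeta_N+\frac{a(1+J_0)}{2\beta}\chi_N=\gamma N\mu+(1+a)\Delta_N+\mathcal E_N', \tag{23}$$

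where $\mathcal E_N'$ obeys a bound of the same form as $\mathcal E_N$. Fix $\beta$ so small that, for all $F\in\mathcal F$,

$$|\mathcal E_N'|\le\delta(N\mu+\mathsf X_N)+\frac{a\chi_N}{2\beta}+O(1).$$

**Lower bound.** For a stabilizing controller, $\zeta_N$ and $\chi_N$ are bounded. Then (19) and (23) give

$$(\Phi+\varepsilon/2+\delta)\,\mathsf X_N\ge(1-2\delta)N\mu-O(1). \tag{24}$$

If $\Phi(F)\le-\varepsilon$ and $\delta<\min(\varepsilon,1)/2$, the left side is nonpositive while the right side tends to infinity. This proves claim 1.

**Upper bound.** Let $\Phi(F)>\varepsilon$, and use the gain for which $\Delta_N=0$. Then (23) gives

$$(\Phi-\varepsilon/2-\delta)\,\mathsf X_N\le(1+2\delta)N\mu+O(1). \tag{25}$$

To see that this gain is stabilizing, repeat the computation with $w$ and $\eta$ switched off. All terms proportional to $N$ disappear, so $\mathsf X_N$ is bounded for every initial state. The expected cost of one interval is a positive definite quadratic form in $x(t_k)$. Hence $\sum_k\mathbb E|x(t_k)|^2<\infty$ for every initial state, and the linear second-moment recursion has spectral radius less than one. With $w$ and $\eta$ restored, the second moments stay bounded.

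Finally, (24) and (25) give

$$\frac{\Phi-\varepsilon/2-\delta}{1+2\delta}\le\frac1{J(F)}\le\frac{\Phi+\varepsilon/2+\delta}{1-2\delta}.$$

Since $\Phi$ is bounded, a sufficiently small $\delta$ yields claim 2. ∎
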